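# Learning correlations from shot noise: a staircase for quantum-classical neural networks in the neural tangent kernel regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum-classical neural network of Nakaji, Tezuka and Yamamoto divides the qubits into blocks, measures a sum of one-block observables in $p$ random local bases, and passes the expectation values to a wide classical network. These values depend only on one-block marginals, so the ideal model cannot see correlations between blocks. We ask what the same network learns when each expectation value is replaced by the average of a fixed number of shots. It can learn strictly more, and we determine what it learns. Give a correlator on $k$ blocks the order $k-1$, and let orders add under multiplication. With $N$ training states and $p^j\ll N\ll p^{j+1}$, the trained network converges to the orthogonal projection of the target onto the functions of order at most $j$. This holds for every distribution of states, every unitary 2-design and every fixed number of shots, including one. The same staircase appears as a function of training time. For noiseless labels and polynomially many samples, a target of order $j$ is learned if and only if $N/p^j\to\infty$. For example, with one-qubit blocks, the sign of an $n$-qubit GHZ state is never learned from exact expectation values, while with finitely many shots it is learned exactly when $N\gg p^{n-1}$.

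## I. Introduction

### A. Background: hybrid networks and finitely many shots

Nakaji, Tezuka and Yamamoto [1] introduced a quantum-classical neural network (qcNN) whose training can be solved with the neural tangent kernel (NTK) [2]. Its quantum part applies independent random unitaries to blocks of qubits and measures a sum of one-block observables. Doing this for $p$ random settings produces the input of a classical network. When $p$ and the hidden widths tend to infinity, training is governed by a nonlinear function of a projected quantum kernel [3].

That theory assumes exact expectation values. Finite sampling is examined numerically in [1], as an error that disappears with enough shots.

For this architecture, however, the sampling error carries information that the expectation values lack. The mean of a sum of local observables is determined by the marginals. Its variance contains two-block correlators, and its $k$-th moment contains $k$-block correlators. The network is never given these moments. It receives one noisy number per setting and is trained by ordinary gradient descent. We ask whether it nevertheless learns correlations from the noise, and if so which ones, from how many examples, and after how much training.

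### B. Our contribution

We keep the architecture of [1], fix the number of shots, and let the number $N$ of training states grow polynomially with $p$. The results are as follows.

- The smallest eigenvalue of the finite-shot kernel matrix stays above a positive constant, even when training states repeat (Theorem 1).
- We introduce the *correlation order* of a function of the state. Each unit of order costs one factor of $p$ in squared kernel norm (Theorem 2).
- For $p^j\ll N\ll p^{j+1}$, the trained network converges to the best approximation of the target of order at most $j$. The statement covers early stopping as well as exact interpolation of noisy labels (Theorem 3). This is the main result.
- For noiseless labels we obtain a necessary and sufficient condition for learning, with no logarithmic gap (Theorem 4).

It follows that one shot per setting can outperform infinitely many, and that adding measurement settings can destroy the ability to learn a correlation.

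### C. Related works

Shot noise in quantum models with a linear readout has been studied in detail. It limits the resolvable features [4], causes bias and ill-conditioning [5], and acts as a regularizer [6]. A modified training rule works with one shot per state [7]. In those works, sampling perturbs features whose ideal values contain the signal. Here the signal can be absent from the ideal features altogether. It is well known that fluctuations of collective observables reveal correlations; see [8] for a version with random rotations. Our estimators of correlators also follow the idea of classical shadows [9]. Our question is whether training finds such estimators.

In classical learning theory, Ghorbani, Mei, Misiakiewicz and Montanari [10] proved that kernel regression on the sphere in $\mathbb R^p$ fits a polynomial of degree $j$ when $N$ lies between $p^j$ and $p^{j+1}$. This was extended under hypercontractivity and spectral assumptions in [11], and to training dynamics in [12]. Theorem 3 is modelled on these results, but its function spaces are different. Our coordinates all depend on one hidden state with an arbitrary distribution. The lowest step already contains all functions of the marginals, and the statistic of degree $k$ that estimates a $k$-block correlator is learned at $p^{k-1}$ samples. The idea that input noise, or the high-degree part of a kernel, acts as a ridge comes from [10, 13, 14].

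The closest predecessors of our lower bound are [15] and [16]. Yan and Zhang [15] use Taylor expansions of a kernel to determine which moment differences a high-dimensional two-sample test detects. We use the same kind of expansion. Wang [16] proves that certain kernel denoisers need $\Omega(p^{k-1})$ samples to exploit a hidden direction first visible in the $k$-th moment. These results concern testing power and a necessary sample size. For the qcNN we identify the limiting predictor for every target, and prove matching upper and lower thresholds.

### D. Structure of the paper

Section II recalls the qcNN. Section III defines its finite-shot version and states the theorems. Section IV gives examples, and Section V concludes. The proofs are in the appendices.

## II. Preliminary: the qcNN and its tangent kernel

### A. Problem settings

The training data $(\rho^a,y^a)$, $a=1,\dots,N$, are independent copies of a pair $(\rho,y)$, where $\rho$ is an $n$-qubit state and $\mathbb Ey^2<\infty$. The state may encode a classical input. We write $\mu$ for the law of $\rho$, $\|\cdot\|$ for the norm of $L^2(\mu)$, and $f(\rho)=\mathbb E[y\mid\rho]$ for the target. Nothing is assumed about $\mu$.

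The qubits form $q$ blocks of $m$ qubits, and $d=2^m$. Fix a nonzero traceless Hermitian operator $\mathcal O$ on one block, and let $O$ be the sum of its copies on the $q$ blocks. A *setting* is a unitary $U=U^1\otimes\dots\otimes U^q$ whose factors are drawn independently from a unitary 2-design. We draw $p$ independent settings $U_1,\dots,U_p$ and use them for all training and test states. In [1], $p,q,N$ are called $n_0,n_Q,N_D$.

For a Pauli string $P\ne I$, let $|P|$ be the number of blocks on which it acts, and put $\langle P\rangle=\operatorname{Tr}(\rho P)$. There are $M=q(d^2-1)$ strings with $|P|=1$. Their expectation values form a vector $r=r(\rho)\in\mathbb R^M$, which specifies the one-block marginals. The 2-design property gives

$$
U^\dagger OU=\sum_{|P|=1}u_PP,\qquad \mathbb Eu_P=0,\qquad \mathbb Eu_Pu_{P'}=\gamma\,\delta_{PP'},\qquad \gamma=\frac{\operatorname{Tr}\mathcal O^2}{d(d^2-1)}. \tag{1}
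$$

We write $u_i\in\mathbb R^M$ for the coefficient vector of the setting $U_i$.

### B. Definition of the kernel

The classical part has input $z\in\mathbb R^p$, depth $L\ge2$, bias scale $\xi>0$, infinitely wide hidden layers and a linear output. We assume that its activation $\sigma$ is Lipschitz, nondecreasing and not affine. ReLU and the sigmoid both qualify. Its tangent kernel $\Theta=\Theta^{(L)}$ is given by [1, 2]

$$
\begin{aligned}
\Theta^{(1)}(z,z')&=\Sigma^{(1)}(z,z')=z\cdot z'/p+\xi^2,\\
\Sigma^{(\ell+1)}&=\mathbb E[\sigma(h)\sigma(h')]+\xi^2,\\
\Theta^{(\ell+1)}&=\Theta^{(\ell)}\,\mathbb E[\dot\sigma(h)\dot\sigma(h')]+\Sigma^{(\ell+1)},
\end{aligned}\tag{2}
$$

where $h,h'$ are the values at $z,z'$ of a centered Gaussian process with covariance $\Sigma^{(\ell)}$.

For training inputs $z^a$, put $K_{ab}=\Theta(z^a,z^b)$ and $\mathbf k(z)_a=\Theta(z,z^a)$. We train by gradient flow on $\frac12\sum_a(F(z^a)-y^a)^2$, with the learning rate absorbed into the time $t$. In the NTK regime, the output averaged over the initial weights is

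$$
F_t(z)=\mathbf k(z)^{T}K^{-1}(I-e^{-tK})\,\mathbf y,\qquad 0<t\le\infty, \tag{3}
$$

with a pseudo-inverse if $K$ is singular. All our results concern this predictor.

### C. When does the ideal qcNN fail?

With exact expectation values, the input is $\bar z_i=u_i\cdot r(\rho)$. Every predictor built on this input is a function of $r$. Its squared error is therefore at least

$$
\|f-\mathbb E[f\mid r]\|^2, \tag{4}
$$

whatever the widths, the number of samples and the training method.

## III. The finite-shot model

### A. qcNN with a fixed number of shots

One *shot* prepares $\rho$, applies $U_i$, measures $\mathcal O$ on every block, and adds the results. Its outcome is that of a projective measurement of $O$. Let $z_i$ be the average of $S\ge1$ independent shots. The network receives the *record* $z=(z_1,\dots,z_p)$, both in training and in testing. Given the states and settings, all shots are independent of each other and of the labels.

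Let $\mathbb E_{\rm test}$ average over a fresh state and its record, with the settings and training data fixed. The test error is

$$
\mathcal E_t=\mathbb E_{\rm test}\big(F_t(z)-f(\rho)\big)^2 .
$$

Throughout, $p\to\infty$ and $N\to\infty$ with $N\le p^\alpha$ for some fixed integer $\alpha$. The time $t$ may depend on $p$. Everything else, including $n$, $S$ and the law of $(\rho,y)$, is fixed. We write $a\ll b$ for $a/b\to0$.

### B. Correlation order

**Definition.** The *order* of a monomial $\langle P_1\rangle\cdots\langle P_l\rangle$ is $\sum_{\beta=1}^l(|P_\beta|-1)$. Constants have order zero. Let $V_j$ be the closed span in $L^2(\mu)$ of the monomials of order at most $j$, and let $\Pi_j$ be the orthogonal projection onto $V_j$. Put

$$
\operatorname{ord}f=\min\{j:f\in V_j\},
$$

with value $\infty$ if there is no such $j$.

One-block expectation values have order zero. By the Stone–Weierstrass theorem:

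- $V_0$ consists of all square-integrable functions of $r$, so (4) equals $\|f-\Pi_0f\|^2$.
- $V_j$ and $V_j^\perp$ are invariant under multiplication by continuous functions of $r$.
- $\Pi_jf\to f$ as $j\to\infty$.

The space $V_1$ adds two-block correlators, with coefficients that may depend on the marginals. The space $V_2$ adds three-block correlators and products of two two-block correlators.

### C. Theorems

We begin with trainability.

**Theorem 1.** *There is $c>0$ such that, for all large $p$, we have $K\succeq cI$ with probability at least $1-e^{-c(\log p)^2}$.*

Appendix A gives the proof. The training loss thus decays exponentially, at a rate bounded below independently of $N$. The positivity criterion for exact features in [1, Theorem 6] requires linearly independent marginals, and so applies only when $N\le M+1$.

Next we determine the cost of a correlation. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$. For $g\in L^2(\mu)$, define $m_g=\mathbb E_{\rm test}[g(\rho)\Theta(\cdot,z)]$, so that

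$$
\mathbb E_{\rm test}[g(\rho)F(z)]=\langle F,m_g\rangle_{\mathcal H}\qquad(F\in\mathcal H). \tag{5}
$$

**Theorem 2.** *Fix $j\ge0$.*

*(i) For $g\in V_j$ and $\epsilon>0$, there is a constant $C$ such that, for all large $p$, some $F\in\mathcal H$ chosen from the settings alone satisfies*

$$
\|F\|_{\mathcal H}^2\le Cp^j,\qquad \mathbb E\big(F(z)-g(\rho)\big)^2\le\epsilon .
$$

*(ii) There is a constant $C$ such that every $g\perp V_j$ satisfies*

$$
\mathbb E\|m_g\|_{\mathcal H}^2\le C\|g\|^2p^{-j-1}.
$$

Appendix B gives the proof. Part (i) uses weighted averages of $z_i^k$ to estimate $k$-block correlators. By (5), part (ii) says that a function of squared norm $o(p^{j+1})$ is asymptotically uncorrelated with every fixed $g\perp V_j$.

The main theorem says that training extracts everything available at the lower cost, and nothing else. Define the effective sample size

$$
N_t=N\min(1,t).
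$$

**Theorem 3 (staircase).** *If $p^j\ll N_t\ll p^{j+1}$ for an integer $j\ge0$, then, in probability,*

$$
\mathbb E_{\rm test}\big(F_t(z)-\Pi_jf(\rho)\big)^2\longrightarrow0,
\qquad\text{and hence}\qquad
\mathcal E_t\longrightarrow\|f-\Pi_jf\|^2 .
$$

Appendix C gives the proof. The limit does not depend on $S$, $L$, $\sigma$, $\mathcal O$ or the 2-design. The case $t=\infty$, in which all noisy labels are fitted exactly, is included. For a large training set, the orders are acquired one after another, with order $j$ appearing on the time scale $p^j/N$.

Our last theorem also covers sample sizes on the boundaries between steps.

**Theorem 4 (threshold).**

*(i) If $N_t\ll p^{j+1}$, then $\mathcal E_t\ge\|f-\Pi_jf\|^2-o(1)$, where the $o(1)$ term tends to zero in probability.*

*(ii) Suppose that $y=f(\rho)$. Then $\mathcal E_\infty\to0$ in probability if and only if $\operatorname{ord}f<\infty$ and $N/p^{\operatorname{ord}f}\to\infty$.*

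Appendix D gives the proof.

### D. Advantage over the ideal model

The limit in [1] sends $p$ to infinity first. This corresponds to the lowest step, $N\ll p$. There, by Theorem 3, one shot per setting already attains the best error (4) available from exact expectation values.

On step $j$, the finite-shot error is lower than (4) by exactly

$$
\|\Pi_jf-\Pi_0f\|^2 .
$$

Since $\Pi_jf\to f$, every square-integrable function of the full state can be learned to any prescribed accuracy with a suitable polynomial number of samples. The network achieves this without being told the settings or the outcomes on individual blocks.

**Remark.** The thresholds are properties of the qcNN in the NTK regime. The estimators in Appendix B show that a learner who knows the settings can reconstruct $\rho$ from one record as $p\to\infty$.

## IV. Examples

### A. GHZ states and code states

Let $q\ge2$, let $y=\pm1$ be uniform, and take the state $(|0^n\rangle+y|1^n\rangle)/\sqrt2$. The two states give identical exact features. They agree on every Pauli string with $|P|<q$, so $V_{q-2}$ contains only constants. Since $y=\langle X^{\otimes n}\rangle$, the target has order $q-1$.

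By Theorem 4, the fully trained finite-shot qcNN learns the sign exactly when

$$
N\gg p^{\,n/m-1}.
$$

For $N\ll p^{n/m-1}$, its squared error is asymptotically no better than that of the zero predictor, at any stopping time $t(p)$. The block size $m$ therefore controls the exponent of the sample complexity.

Similarly, suppose that $m=1$ and that $\mu$ is supported on a quantum code of distance $k\ge2$. Then $V_{k-2}$ contains only constants, and the network cannot improve on a constant predictor while $N\ll p^{k-1}$.

### B. Generic states

Suppose that $\mu$ has a density in the coordinates $\langle P\rangle$, as the Hilbert–Schmidt ensemble does. Then the order of a polynomial $f$ is the largest order of its monomials.

To see this, suppose $f\in V_j$. A subsequence of the approximating polynomials converges to $f$ in $L^2$ of the conditional law given $r$, for almost every $r$. For fixed $r$, the polynomials of order at most $j$ form a finite-dimensional space, and the conditional law has a density. The coefficients in $f$ of the higher-order monomials are polynomials in $r$. They must vanish for almost every $r$, and hence identically.

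Theorem 4 gives the following necessary and sufficient conditions.

| Target | Order | Condition for learning |
|---|---|---|
| Entropy of one block | $0$ | $N\to\infty$ |
| Two-body energy coupling different blocks | $1$ | $N\gg p$ |
| Pauli correlator on $k$ blocks | $k-1$ | $N\gg p^{k-1}$ |
| $l$-th power of a two-block correlator | $l$ | $N\gg p^{l}$ |
| Purity of the reduced state on $k$ blocks | $2k-2$ | $N\gg p^{2k-2}$ |

The last two rows show that the number of blocks involved does not by itself determine the cost.

### C. Effect of the number of settings

Take $n=2$ and $m=1$ in Section IV A, so that the task is to distinguish two Bell states. With $p\approx N^{2/3}$ settings, the error $\mathcal E_\infty$ tends to $0$. With the same number of training states and $p\approx N^{3/2}$ settings, it tends to $1$. The longer record contains more information, but the trained network no longer uses it.

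## V. Conclusion

With a fixed number of shots, the qcNN of [1] learns correlations that its ideal version cannot represent. It acquires them in increasing correlation order, and each additional order costs one factor of the number of settings, in samples and in training time.

Our results are asymptotic at fixed $n$ and $S$, and the constants may grow rapidly with both. We have not determined the shape of the learning curve when $N/p^j$ tends to a positive constant. Nor have we treated the crossover to the ideal model when $S$ grows with $p$, or training outside the NTK regime.

## References

1. K. Nakaji, H. Tezuka and N. Yamamoto, *Quantum-classical hybrid neural networks in the neural tangent kernel regime*, arXiv:2109.03786.
2. A. Jacot, F. Gabriel and C. Hongler, *Neural tangent kernel: convergence and generalization in neural networks*, NeurIPS (2018).
3. H.-Y. Huang et al., *Power of data in quantum machine learning*, Nat. Commun. 12, 2631 (2021).
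4. F. Hu et al., *Tackling sampling noise in physical systems for machine learning applications: fundamental limits and eigentasks*, Phys. Rev. X 13, 041020 (2023).
5. G. Lo Monaco et al., *Who can sample forever? Shot noise effects in quantum linear regression*, arXiv:2610.12015.
6. S. Meyer, E. Yilmaz, A. Lucchi, F. Tacchino and F. Scala, *Shaping double descent in quantum extreme learning through model design*, arXiv:2610.06581.
7. A. Romancino et al., *How to train quantum models with a single shot per state*, arXiv:2611.35093.
8. S. Imai, G. Tóth and O. Gühne, *Collective randomized measurements in quantum information processing*, arXiv:2309.10745.
9. H.-Y. Huang, R. Kueng and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. 16, 1050 (2020).
10. B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari, *Linearized two-layers neural networks in high dimension*, Ann. Statist. 49, 1029 (2021).
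11. S. Mei, T. Misiakiewicz and A. Montanari, *Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration*, Appl. Comput. Harmon. Anal. 59, 3 (2022).
12. N. Ghosh, S. Mei and B. Yu, *The three stages of learning dynamics in high-dimensional kernel methods*, ICLR (2022).
13. N. El Karoui, *On information plus noise kernel random matrices*, Ann. Statist. 38, 3191 (2010).
14. T. Liang and A. Rakhlin, *Just interpolate: kernel "ridgeless" regression can generalize*, Ann. Statist. 48, 1329 (2020).
15. J. Yan and X. Zhang, *Kernel two-sample tests in high dimension: interplay between moment discrepancy and dimension-and-sample orders*, arXiv:2201.00073.
16. R. Wang, *Denoising is Stein: moment access and a resource hierarchy for learning hidden structure in diffusion models*, arXiv:2611.04043.
17. K. Hornik, *Approximation capabilities of multilayer feedforward networks*, Neural Networks 4, 251 (1991).

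## Appendix A: Proof of Theorem 1

In the appendices, $c,C>0$ are constants independent of $p$, and PSD means positive semidefinite. For a record $z$, put

$$
v=(z/\sqrt p,\ \xi)\in\mathbb R^{p+1},\qquad s=|v|^2\in[\xi^2,\ \xi^2+\|O\|_{\rm op}^2].
$$

Let $Z$ be standard normal. For $\psi\in\{\sigma,\dot\sigma\}$, define $\psi_s(x)=\mathbb E\psi(x+\sqrt sZ)$, which is an entire function of $x$.

**Lemma 1.** *We have $\Theta(z,z')=\Phi(s,s',v\cdot v')$ for a function $\Phi$ independent of $p$ with the following properties.*

*(a) $\Phi$ is continuous on $\{s,s'>0,\ x^2\le ss'\}$ and smooth on $\Omega=\{s,s'>0,\ x^2<ss'\}$.*

*(b) On the first of these sets, $\Phi(s,s',x)=\sum_{l\ge0}\phi_l(s,s')x^l$, with absolute convergence. There is a continuous function $b>0$ such that each kernel*

$$
\phi_l(s,s')-\frac1{l!}\,b(s)\sigma_s^{(l)}(0)\,b(s')\sigma_{s'}^{(l)}(0)
$$

*is PSD.*

*(c) For each $s$, we have $\phi_l(s,s)>0$ for infinitely many $l$.*

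*Proof.* If $h,h'$ have variances $s,s'$ and covariance $x$, Mehler's formula gives

$$
\mathbb E\,\psi(h)\psi(h')=\sum_{l\ge0}\psi_s^{(l)}(0)\,\psi_{s'}^{(l)}(0)\,\frac{x^l}{l!}. \tag{A1}
$$

This is continuous up to $x^2=ss'$, because $s\mapsto\psi(\sqrt sZ)$ is continuous in $L^2$. It is smooth on $\Omega$, by differentiation of the Gaussian density. If $(h,h')$ is nondegenerate, no nontrivial linear combination of $\sigma(h)$ and $\sigma(h')$ vanishes almost surely. The covariance in the next layer is then nondegenerate as well. Induction on the layer proves (a).

Consider power series in $x$ whose coefficients are PSD kernels in $(s,s')$ and which are finite whenever $s=s'=x$. By Cauchy–Schwarz, they converge absolutely for $x^2\le ss'$. They are closed under products, by the Schur product theorem, and under sums that converge at $s=s'=x$. Thus (A1) shows inductively that every kernel in (2) is such a series.

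Now retain only the term $\mathbb E\sigma(h)\sigma(h')$ in $\Theta^{(2)}$. In each later layer, retain only the product with the $l=0$ term of $\mathbb E\dot\sigma(h)\dot\sigma(h')$. Everything discarded has PSD coefficients. This proves (b), with $b$ a product of $L-2$ factors of the form $\mathbb E\dot\sigma(h)>0$.

Finally, the numbers $s^{l/2}\sigma_s^{(l)}(0)/\sqrt{l!}$ are the Hermite coefficients of $\sigma(\sqrt s\,\cdot)$. A Lipschitz function that is not affine is not a polynomial, so (c) follows. ∎

**Typical records.** By the 1-design property, $\mathbb E\,U^\dagger O^2U=\gamma MI$. Conditional on two states, their separately sampled records therefore satisfy

$$
\mathbb Ez_iz_i'=\gamma\,r\cdot r',\qquad \mathbb Ez_i^2=\gamma|r|^2+\nu(r),\qquad \nu(r)=\frac{\gamma(M-|r|^2)}S. \tag{A2}
$$

Since $|r|^2\le q(d-1)$, we have $\nu(r)\ge\gamma qd(d-1)/S>0$. Put $s(r)=\xi^2+\gamma|r|^2+\nu(r)$.

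Given the settings, the conditional means $\bar v=(\bar z/\sqrt p,\xi)$ of all states lie in one subspace $W$ of dimension at most $M+1$. Write $v=v_\parallel+v_\perp$ according to $W\oplus W^\perp$.

Add an independent test sample with index $0$. Let $\mathcal G$ be the event that, for all $0\le a,b\le N$,

$$
|v^a_\parallel\cdot v^b_\parallel-\xi^2-\gamma\,r^a\cdot r^b|\le\frac{\log p}{\sqrt p},\qquad
|v^a_\perp\cdot v^b_\perp-\nu(r^a)\delta_{ab}|\le\frac{\log p}{\sqrt p}.
$$

Let $\mathcal G'\supset\mathcal G$ be the same event for the training indices only.

Given the states, $v^a\cdot v^b$ and $\bar v^a\cdot\bar v^b$ are averages of $p$ independent bounded variables. Given also the settings, each coordinate of $v^a_\parallel-\bar v^a$ in an orthonormal basis of $W$ is centered and sub-Gaussian with variance proxy $C/p$. Hoeffding's inequality and a union bound give, for large $p$,

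$$
\Pr(\mathcal G^c\mid\text{all states and labels})\le e^{-c(\log p)^2}. \tag{A3}
$$

Likewise, $v^0_\perp\cdot v^1_\perp=(v^0-\bar v^0)\cdot v^1_\perp$ is sub-Gaussian with variance proxy $C/p$, given the settings, the states and $z^1$. Hence

$$
\mathbb E|v^0_\perp\cdot v^1_\perp|^{2k}\le C_kp^{-k}. \tag{A4}
$$

**Decomposition of the kernel.** For records with $v_\perp\neq0$, Lemma 1 gives

$$
\Theta=\sum_{k\ge0}\Psi_k\,(v_\perp\cdot v_\perp')^k, \tag{A5}
$$

where

$$
\Psi_k=\frac1{k!}\,\partial_x^k\Phi(s,s',v_\parallel\cdot v_\parallel')
=\sum_{l\ge k}\binom lk\phi_l(s,s')(v_\parallel\cdot v_\parallel')^{l-k}.
$$

Each $\Psi_k$, and each term of (A5), is a PSD kernel. Let $\bar K$ be the kernel matrix of all $N+1$ samples. For a fixed $J$, split it according to (A5) as $\bar K_{\le J}+\bar K_{>J}$.

On $\mathcal G$, for $a\ne b$, the segment from $(s^a,s^b,v^a_\parallel\cdot v^b_\parallel)$ to $(s^a,s^b,v^a\cdot v^b)$ lies in a fixed compact subset of $\Omega$, because $\nu$ is bounded below. Taylor's theorem off the diagonal, and continuity on it, give

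$$
|(\bar K_{>J})_{ab}|\le C|v^a_\perp\cdot v^b_\perp|^{J+1}\quad(a\ne b),\qquad
(\bar K_{>J})_{aa}=D_J(r^a)+o(1), \tag{A6}
$$

uniformly on $\mathcal G$. Here, with $s=s(r)$ and $\nu=\nu(r)$,

$$
D_J(r)=\Phi(s,s,s)-\sum_{k\le J}\frac{\nu^k}{k!}\,\partial_x^k\Phi(s,s,s-\nu)\ \ge\ \sum_{l>J}\phi_l(s,s)\nu^l>0 .
$$

The function $D_J$ is continuous on the compact set of possible $r$, so it has a positive minimum.

Take $J=2\alpha$. The absolute off-diagonal row sums of $\bar K_{>J}$ are at most $Cp^{-1/2}(\log p)^{2\alpha+1}=o(1)$. Gershgorin's theorem gives $\bar K\succeq\bar K_{>J}\succeq cI$ on $\mathcal G$. The same argument gives $K\succeq cI$ on $\mathcal G'$. Together with (A3), this proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

### 1. Part (i)

**Estimating correlators.** Let $P$ act on a set $E$ of $e$ blocks. Write $P_B$ for its restriction to $B\subset E$, and $P_k$ for its factor on block $k$. Put $u_P=\prod_{k\in E}u_{P_k}$ and define

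$$
\hat\tau_P(z)=\frac1p\sum_{i=1}^pu_{i,P}\,z_i^e=\langle T_P,v^{\otimes e}\rangle,
\qquad T_P=p^{e/2-1}\sum_{i=1}^pu_{i,P}\,\mathbf e_i^{\otimes e},
$$

where $\mathbf e_i$ are the standard basis vectors. Then

$$
|T_P|^2\le Cp^{e-1}. \tag{B1}
$$

Given $\rho$, the statistic $\hat\tau_P$ is an average of bounded i.i.d. variables. We claim that their mean is

$$
\tau_P(\rho)=\frac{e!\,\gamma^e}{S^e}\sum_{\chi:E\to\{1,\dots,S\}}\ \prod_{l=1}^S\big\langle P_{\chi^{-1}(l)}\big\rangle. \tag{B2}
$$

Write $z_i=S^{-1}\sum_{l,k}o_{l,k}$, where $o_{l,k}$ is the outcome on block $k$ in shot $l$, and expand $z_i^e$. A term that misses some $k\in E$ contributes nothing, because $\mathbb Eu_{P_k}=0$. Each remaining term contains every block of $E$ exactly once. There are $e!$ orderings, and $\chi$ records the shot used for each block. Finally, (1) gives $\mathbb E[u_{P_k}U^{k\dagger}\mathcal OU^k]=\gamma P_k$. This proves (B2).

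The constant maps $\chi$ contribute a positive multiple of $\langle P\rangle$. Every other term has order at most $e-2$ and involves only strings on fewer blocks. By induction on $e$, every monomial of order at most $j$ is a linear combination of products

$$
g=\prod_\beta\tau_{P_\beta},\qquad\sum_\beta(|P_\beta|-1)\le j .
$$

It suffices to approximate one such $g$. Put $k=\sum_\beta|P_\beta|$ and $T=\bigotimes_\beta T_{P_\beta}$. By (B1), $|T|^2\le Cp^j$. Moreover, $\langle T,v^{\otimes k}\rangle$ is bounded and tends to $g(\rho)$ in probability.

**Realizing the estimator in $\mathcal H$.** Consider the feature map

$$
\varphi(v)=\bigoplus_{l\ge0}\frac{b(s)\sigma_s^{(l)}(0)}{\sqrt{l!}}\,v^{\otimes l}.
$$

By Lemma 1(b), $\Theta-\langle\varphi(v),\varphi(v')\rangle$ is PSD. Hence any function $\langle\mathbf a,\varphi(v)\rangle$ belongs to $\mathcal H$ and has norm at most $|\mathbf a|$. For $h\in\mathbb R^{p+1}$, choose

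$$
\mathbf a=\bigoplus_{l\ge k}\frac{\sqrt{l!}}{(l-k)!}\,h^{\otimes(l-k)}\otimes T .
$$

Summing the Taylor series of $\sigma_s^{(k)}$ gives

$$
F(z)=b(s)\,\sigma_s^{(k)}(h\cdot v)\,\langle T,v^{\otimes k}\rangle,
\qquad
\|F\|_{\mathcal H}^2\le|T|^2\sum_{l\ge k}\frac{l!\,|h|^{2(l-k)}}{((l-k)!)^2}.
$$

For fixed $w\in\mathbb R^M$ and $w_0\in\mathbb R$, take $h_i=w\cdot u_i/(\gamma\sqrt p)$ for $i\le p$, and $h_{p+1}=w_0/\xi$. Then $|h|\le C$, so $\|F\|_{\mathcal H}^2\le Cp^j$. By the law of large numbers, $h\cdot v\to w\cdot r+w_0$ and $s\to s(r)$ in probability. All these quantities are bounded. Therefore, in mean square,

$$
F(z)\longrightarrow b(s(r))\,\sigma^{(k)}_{s(r)}(w\cdot r+w_0)\,g(\rho). \tag{B3}
$$

**Removing the prefactor.** We show that the functions $r\mapsto\sigma^{(k)}_{s(r)}(w\cdot r+w_0)$ span a dense subspace of the continuous functions of $r$. The argument adapts the Fourier proof of universal approximation [17].

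Suppose that a finite signed measure $\pi$ annihilates all of them. For each $w$, this says that $\sigma*\chi_w=0$, where $\chi_w$ is the Schwartz function with Fourier transform

$$
\hat\chi_w(\omega)=(i\omega)^k\int e^{i\omega w\cdot r-s(r)\omega^2/2}\,d\pi(r).
$$

Thus $\hat\chi_w$ vanishes on the support of the tempered distribution $\hat\sigma$. Since $\sigma$ is not a polynomial, that support contains some $\omega_0\ne0$. Varying $w$ shows that the measure $e^{-s(r)\omega_0^2/2}\,d\pi(r)$ has zero Fourier transform. Hence $\pi=0$, and density follows from the Hahn–Banach theorem.

We can therefore approximate $1/b(s(r))$ uniformly by a finite linear combination of these functions, chosen independently of $p$. The corresponding combination in (B3) proves part (i). ∎

### 2. Part (ii)

For two independent samples measured with the same settings,

$$
\mathbb E\|m_g\|_{\mathcal H}^2=\mathbb E\big[g(\rho)g(\rho')\Theta(z,z')\big]. \tag{B4}
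$$

Condition on $\rho,\rho'$, and average over both the settings and the shots. The vectors $X_i=(z_i^2,\ z_i'^2,\ z_iz_i')$ are then bounded and i.i.d. For a monomial in the expectation values of $\rho$ and $\rho'$, define its *total order* as the sum of its two orders.

**Lemma 2.** *Every joint moment, and every joint cumulant, of $k\ge1$ components of $X_1$ is a polynomial of total order at most $2(k-1)$.*

*Proof.* A product of $k$ components is an average of products of $2k$ shot outcomes. Consider one product involving $l$ distinct shots, with multiplicities $e_1,\dots,e_l\ge1$.

Given $U$, its expectation is a product of factors $\operatorname{Tr}(\varrho\,U^\dagger O^{e_\beta}U)$ with $\varrho\in\{\rho,\rho'\}$. The operator $U^\dagger O^{e_\beta}U$ contains only strings on at most $e_\beta$ blocks. The total order is therefore at most $\sum_\beta(e_\beta-1)=2k-l$.

If $l\ge2$, this is the required bound. If $l=1$, averaging over $U$ gives the constant $2^{-n}\operatorname{Tr}O^{2k}$. This proves the claim for moments. A cumulant is a linear combination of products of moments over partitions, so it satisfies the same bound. ∎

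Put $\bar X=p^{-1}\sum_i(X_i-\mathbb EX_i)$. By (A2),

$$
\Theta(z,z')=\Phi(x_0+\bar X),\qquad x_0=\big(s(r),\,s(r'),\,\xi^2+\gamma\,r\cdot r'\big).
$$

The point $x_0$ ranges over a compact subset of $\Omega$. Expand $\Phi$ at $x_0$ to degree $2j+1$. The remainder is at most $C|\bar X|^{2j+2}$, by Taylor's theorem when $\bar X$ is small and by boundedness otherwise. Its expectation is $O(p^{-j-1})$, uniformly in the states.

For the polynomial terms, the moment–cumulant formula gives

$$
\mathbb E\prod_{\beta=1}^k\bar X_{(\iota_\beta)}
=\sum_{\mathcal P}\ \prod_{B\in\mathcal P}p^{1-|B|}\operatorname{cum}\big(X_{1,(\iota_\beta)}:\beta\in B\big).
$$

Here $\iota_\beta\in\{1,2,3\}$ selects a component, and $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$ without singletons. By Lemma 2, a term carrying the factor $p^{-e}$ has total order at most $2e$.

Consequently, up to a uniform error $O(p^{-j-1})$, the function $\mathbb E[\Theta\mid\rho,\rho']$ is a finite sum of terms

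$$
p^{-e}\,H(r,r')\,Q(\rho)\,Q'(\rho'),\qquad e\le j,
$$

where $H$ is continuous and $Q,Q'$ are monomials whose orders sum to at most $2j$.

One of the two monomials, say $Q$, has order at most $j$. For fixed $\rho'$, the term then belongs to $V_j$ as a function of $\rho$, so its integral against $g(\rho)$ vanishes. Only the error contributes to (B4), and its contribution is at most $C\|g\|^2p^{-j-1}$. ∎

## Appendix C: Proof of Theorem 3

Write $\|X\|_*^2=\mathbb E[1_{\mathcal G}|X|^2]$. We first treat ridge regression,

$$
R_\lambda(z)=\mathbf k(z)^T(K+\lambda I)^{-1}\mathbf y .
$$

**Lemma 3.** *If $\lambda=\lambda(p)\ge0$ and $p^j\ll N/(1+\lambda)\ll p^{j+1}$, then $\|R_\lambda(z^0)-\Pi_jf(\rho^0)\|_*\to0$.*

*Proof.* Put $\kappa=1+\lambda$. For $\theta\in\{0,1\}$, define matrices indexed by $0,\dots,N$:

$$
\Lambda=\frac{\bar K+\lambda I}\kappa,\qquad D=\operatorname{diag}\big(D_j(r^a)\big),\qquad \Delta=\frac{D+\lambda I}\kappa,\qquad G^\theta=(\Lambda+\theta\Delta)^{-1}.
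$$

On $\mathcal G$, Appendix A gives $c\le\Delta_{aa}\le C$, $\|G^\theta\|_{\rm op}\le C$ and $G^\theta_{aa}\ge1/(\Lambda+\theta\Delta)_{aa}\ge c$.

Let $Y^a$ be labels obtained by applying one function to sample $a$ and the settings. Write $\mathbf Y$ for the vector of all $N+1$ labels, and use a prime for restriction to the training indices. Block inversion gives the leave-one-out identity

$$
(G^\theta\mathbf Y)_0=G^\theta_{00}\big(Y^0-H^\theta(z^0)\big),\qquad
H^\theta(z)=\mathbf k(z)^T(K+\lambda I+\theta\kappa\Delta')^{-1}\mathbf Y'. \tag{C1}
$$

Thus $H^0$ is the ridge predictor for the labels $Y$. The samples are exchangeable and $\mathcal G$ is symmetric in them, so

$$
\|Y^0-H^\theta(z^0)\|_*^2\le\frac CN\,\mathbb E\big[1_{\mathcal G}|G^\theta\mathbf Y|^2\big]\le C\,\mathbb E(Y^0)^2. \tag{C2}
$$

On $\mathcal G'$ we also have

$$
\|H^\theta\|_{\mathcal H}^2\le\mathbf Y'^T(K+\lambda I)^{-1}\mathbf Y'\le C|\mathbf Y'|^2/\kappa. \tag{C3}
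$$

By linearity, we may treat the labels $\Pi_jf(\rho)$ and $y-\Pi_jf(\rho)$ separately.

**Step 1: labels in $V_j$ are learned.** Take $F$ from Theorem 2(i) for $g=\Pi_jf$. For the labels $Y=F(z)$,

$$
|G^0\mathbf Y|^2\le C\kappa\,\mathbf Y^T\bar K^{-1}\mathbf Y\le C\kappa\|F\|_{\mathcal H}^2,
$$

because $\mathbf Y^T\bar K^{-1}\mathbf Y$ is the least squared norm of an interpolant. Apply the first inequality of (C2) to these labels, and the second to the labels $\Pi_jf(\rho)-F(z)$. For $Y=\Pi_jf(\rho)$ and large $p$, we obtain

$$
\|Y^0-H^0(z^0)\|_*^2\le C\epsilon+C_\epsilon\,\kappa p^j/N .
$$

Since $\epsilon$ is arbitrary, the left side tends to zero. This step uses only $N/\kappa\gg p^j$.

From now on, $Y=y-\Pi_jf(\rho)$. We must show that $\|H^0(z^0)\|_*\to0$.

**Step 2: the diagonal of the inverse.** Put

$$
\Xi=G^\theta-\frac{\Delta^{-1}}{1+\theta}=-\frac{G^\theta(\bar K-D)\Delta^{-1}}{(1+\theta)\kappa}.
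$$

We claim that its trace norm satisfies $\mathbb E[1_{\mathcal G}\|\Xi\|_1]=o(N)$. By passing to subsequences, we may assume that $\lambda\to\infty$ or that $\lambda$ is bounded. In the first case, $\|\Xi\|_1\le CN/\kappa$ proves the claim.

In the second case, $p^j\ll N\ll p^{j+1}$. Identify $W$ with a subspace of $\mathbb R^{M+1}$. On $\mathcal G$, the pairs $(s^a,v^a_\parallel)$ lie in the fixed compact set $\{(s,w):|w|^2+c\le s\le C\}$. Each $\Psi_k$ is a continuous PSD kernel on this set, so its feature map has compact image. Projecting onto a suitable finite-dimensional subspace writes $\Psi_k$ as a kernel of rank at most $C_\epsilon$ plus a PSD kernel with diagonal at most $\epsilon$.

The kernel $(v_\perp\cdot v'_\perp)^k$ has rank at most $(p+1)^k$. Summing over $k\le j$, we get $\bar K-D=Q_1+Q_2+Q_3$, where

$$
\operatorname{rank}Q_1\le C_\epsilon p^j,\qquad Q_2\succeq0,\quad\operatorname{Tr}Q_2\le C\epsilon N,\qquad Q_3=\bar K_{>j}-D .
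$$

By (A4) and (A6), the Frobenius norm of $Q_3$ satisfies

$$
\mathbb E\big[1_{\mathcal G}\|Q_3\|_F^2\big]\le o(N)+CN^2p^{-j-1}=o(N).
$$

Let $\mathsf P$ be the orthogonal projection onto the range of $G^\theta Q_1$. Since $\|\Xi\|_{\rm op}\le C$,

$$
\|\mathsf P\Xi\|_1\le C_\epsilon p^j,\qquad
\|(I-\mathsf P)\Xi\|_1\le C\big(\epsilon N+\sqrt N\|Q_3\|_F\big).
$$

This proves the claim. By exchangeability, $\mathbb E[1_{\mathcal G}|\Xi_{00}|]\to0$. The variable $\Xi_{00}$ is bounded on $\mathcal G$, and $Y^0$ has a fixed square-integrable law. Hence

$$
\Big\|\Big(G^\theta_{00}-\frac1{(1+\theta)\Delta_{00}}\Big)Y^0\Big\|_*\longrightarrow0. \tag{C4}
$$

**Step 3: two quadratic forms.** Exchangeability, (C1), (C2) and (C4) give

$$
\frac{\mathbb E[1_{\mathcal G}\mathbf Y^TG^\theta\mathbf Y]}{N+1}
=\frac1{1+\theta}\,\mathbb E\Big[1_{\mathcal G}\frac{Y^0(Y^0-H^\theta(z^0))}{\Delta_{00}}\Big]+o(1).
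$$

In the term containing $H^\theta$, we may replace $\mathcal G$ by $\mathcal G'$ at a cost $o(1)$. This follows from (A3), since (C3) gives $|H^\theta(z^0)|\le C|\mathbf Y'|$ on $\mathcal G'$. Averaging over sample $0$ and using (5), we have

$$
\mathbb E\Big[1_{\mathcal G'}\frac{Y^0H^\theta(z^0)}{\Delta_{00}}\Big]
=\mathbb E\big[1_{\mathcal G'}\langle H^\theta,m_g\rangle_{\mathcal H}\big],\qquad
g=\frac{\kappa\,(f-\Pi_jf)}{D_j(r)+\lambda}.
$$

The multiplier $\kappa/(D_j(r)+\lambda)$ is continuous, is bounded uniformly in $\lambda$, and depends only on the marginals. Therefore $g\perp V_j$ and $\|g\|\le C$. By (C3) and Theorem 2(ii), the last expectation has absolute value at most $C\sqrt{N/(\kappa p^{j+1})}=o(1)$. We conclude that, for $\theta=0,1$,

$$
\frac{\mathbb E[1_{\mathcal G}\mathbf Y^TG^\theta\mathbf Y]}{N+1}
=\frac1{1+\theta}\,\mathbb E\Big[1_{\mathcal G}\frac{(Y^0)^2}{\Delta_{00}}\Big]+o(1). \tag{C5}
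$$

**Step 4: the remaining labels are not propagated.** Put $\tilde\Lambda=\Delta^{-1/2}\Lambda\Delta^{-1/2}$ and $\tilde{\mathbf Y}=\Delta^{-1/2}\mathbf Y$. On $\mathcal G$, we have $\tilde\Lambda\succeq cI$ and $\tilde{\mathbf Y}^T(\tilde\Lambda+\theta I)^{-1}\tilde{\mathbf Y}=\mathbf Y^TG^\theta\mathbf Y$. For $x\ge c$,

$$
\Big(\frac1x-1\Big)^2=\frac{1+x}x\Big(\frac1x-\frac4{1+x}+1\Big)\le C\Big(\frac1x-\frac4{1+x}+1\Big).
$$

Apply this inequality to $\tilde\Lambda$, take the quadratic form at $\tilde{\mathbf Y}$, and use (C5). The leading terms cancel because $1-4/2+1=0$. Thus

$$
\mathbb E\big[1_{\mathcal G}|G^0\mathbf Y-\Delta^{-1}\mathbf Y|^2\big]
\le C\,\mathbb E\big[1_{\mathcal G}|(\tilde\Lambda^{-1}-I)\tilde{\mathbf Y}|^2\big]=o(N).
$$

By exchangeability, $\|(G^0\mathbf Y)_0-Y^0/\Delta_{00}\|_*\to0$. Combining this with (C1) and (C4) gives $\|G^0_{00}H^0(z^0)\|_*\to0$. Since $G^0_{00}\ge c$, the lemma follows. ∎

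**From ridge regression to gradient flow.** Let $\mathcal S=\{\zeta\neq0:|\arg\zeta|<3\pi/4\}$, and define

$$
e_p(\zeta)=R_{\zeta/t}(z^0)-\Pi_jf(\rho^0),
$$

with $\zeta/\infty=0$. For fixed real $\zeta>0$, the quantity $N/(1+\zeta/t)$ is comparable to $N_t$. Lemma 3 therefore gives $\|e_p(\zeta)\|_*\to0$.

For $\lambda\in\mathcal S\cup\{0\}$, put $G=(\bar K+\lambda I)^{-1}$. On $\mathcal G$,

$$
\|G\|_{\rm op}\le\frac C{1+|\lambda|},\qquad
|G_{00}|\ge\frac{\cos(3\pi/8)}{\bar K_{00}+|\lambda|}.
$$

The first bound follows from $|x+\lambda|\ge\cos(3\pi/8)(x+|\lambda|)$ for $x>0$. For the second, note that $G_{00}$ is an average of $(x+\lambda)^{-1}$ over a probability measure with mean $\bar K_{00}$. These numbers lie in a sector of opening at most $3\pi/4$. Project onto its bisector and apply Jensen's inequality.

The leave-one-out identity remains valid for complex $\lambda$. The proof of (C2) now gives $\|e_p(\zeta)\|_*\le C$ uniformly on $\mathcal S$.

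Fix $\zeta_1\in\mathcal S$. The functions $\zeta\mapsto\mathbb E[1_{\mathcal G}\,e_p(\zeta)\overline{e_p(\zeta_1)}]$ are holomorphic and uniformly bounded on $\mathcal S$, and they tend to zero on the positive axis. By Vitali's theorem, they tend to zero at $\zeta_1$. Hence $\|e_p(\zeta_1)\|_*\to0$.

Let $\Gamma\subset\mathcal S$ come from infinity along $\arg\zeta=-2\pi/3$, follow the unit circle counterclockwise, and return to infinity along $\arg\zeta=2\pi/3$. For $x>0$, the residue theorem gives

$$
\frac1{2\pi i}\int_\Gamma\frac{e^\zeta}\zeta\,\frac{d\zeta}{x+\zeta/t}=\frac{1-e^{-tx}}x,
\qquad
\frac1{2\pi i}\int_\Gamma\frac{e^\zeta}\zeta\,d\zeta=1 .
$$

By (3) and dominated convergence,

$$
\|F_t(z^0)-\Pi_jf(\rho^0)\|_*\le\frac1{2\pi}\int_\Gamma\Big|\frac{e^\zeta}\zeta\Big|\,\|e_p(\zeta)\|_*\,|d\zeta|\longrightarrow0 .
$$

Finally, on $\mathcal G'$,

$$
\|F_t\|_{\mathcal H}^2\le|\mathbf y|^2\sup_{x\ge c}\frac{(1-e^{-tx})^2}x\le C\min(1,t)\,|\mathbf y|^2. \tag{C6}
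$$

Together with (A3), this allows us to replace $\mathcal G$ by $\mathcal G'$. Thus

$$
\mathbb E\big[1_{\mathcal G'}\,\mathbb E_{\rm test}(F_t(z)-\Pi_jf(\rho))^2\big]\longrightarrow0 .
$$

Markov's inequality and $\Pr(\mathcal G')\to1$ prove Theorem 3. ∎

## Appendix D: Proof of Theorem 4

Put $g=f-\Pi_jf$. By (5) and Cauchy–Schwarz,

$$
\|g\|^2=\mathbb E_{\rm test}[g(\rho)f(\rho)]\le\|g\|\sqrt{\mathcal E_t}+\|F_t\|_{\mathcal H}\|m_g\|_{\mathcal H}. \tag{D1}
$$

**Part (i).** By (C6) and Theorem 2(ii), the expectation of the last term on $\mathcal G'$ is at most $C\sqrt{N_t/p^{j+1}}=o(1)$. The claim follows from (D1).

**Part (ii), sufficiency.** Apply Step 1 of Lemma 3 with $\lambda=0$ and $j=\operatorname{ord}f$. Then pass to convergence in probability as at the end of Appendix C.

**Part (ii), necessity.** Suppose that $\mathcal E_\infty\to0$ in probability and that the stated condition fails. Then there is $j<\operatorname{ord}f$ such that $N\le Cp^{j+1}$ along a subsequence. If $\operatorname{ord}f=\infty$, we may take $j=\alpha$. For this $j$, we have $g\ne0$.

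By (C2), (C6) and (A3), the variables $1_{\mathcal G'}\sqrt{\mathcal E_\infty}$ are bounded in $L^2$. They tend to zero in probability, so they also tend to zero in $L^1$.

Let $\mathbf Y=(y^0,\dots,y^N)$. Adding a sample cannot decrease the least norm of an interpolant, so $\|F_\infty\|_{\mathcal H}^2\le\mathbf Y^T\bar K^{-1}\mathbf Y$ on $\mathcal G$. Exchangeability and (C1), with $\lambda=\theta=0$, now give

$$
\frac{\mathbb E[1_{\mathcal G}\|F_\infty\|_{\mathcal H}^2]}{N+1}
\le C\,\mathbb E\big[1_{\mathcal G'}|y^0|\,|y^0-F_\infty(z^0)|\big]
\le C\|f\|\,\mathbb E\big[1_{\mathcal G'}\sqrt{\mathcal E_\infty}\big]\longrightarrow0,
$$

where the second inequality uses $y^0=f(\rho^0)$.

Multiply (D1) by $1_{\mathcal G}$ and take expectations. Along the subsequence, Theorem 2(ii) yields

$$
\|g\|^2\Pr(\mathcal G)\le o(1)+\sqrt{o(N)\,p^{-j-1}}=o(1).
$$

This contradicts $g\ne0$ and completes the proof. ∎
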